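\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsmath,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\title{Phase Transitions on Cayley Trees Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a nearest-neighbor model on
a Cayley tree of order $k\geq3$ has more than one Gibbs measure. This
holds for a fixed finite set of spin values and for symmetric, strictly
positive, rational Boltzmann weights.

We also determine the possible phase diagrams. A subset of $[0,1]$ is
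the phase-transition set of a rational polynomial family of such models,
each with a stable translation-invariant boundary law, if and only if
it is effectively closed. Thus the phase-transition set can be a Cantor
set, and a critical point can be a noncomputable number. Every model we
construct has exactly one periodic boundary law, whether or not it has
a phase transition.

For Ising spins with annealed interaction parameters, we deduce that
uniqueness of the joint Gibbs measure is undecidable. When the coupling
function is a nonnegative empirical loss, it is undecidable whether the
data determine the distribution of an interaction parameter.
\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2020):}
82B20, 82B26, 60K35, 03D35.\\
\textbf{Keywords:} Cayley tree, Gibbs measure, boundary law, phase
transition, undecidability, empirical loss.

\section{Introduction}

Inference with an energy-based model begins with the choice of a Gibbs
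measure, so one first wants to know whether there is a choice to make.
Abdullaev, Herrera, Rozikov and Velasco \cite{AHRV} study this problem
for Ising spins on a Cayley tree whose couplings are values of an
empirical loss. They reduce one example to polynomial equations, treat
another numerically, and note that a numerical search may miss
solutions. Their method is the classical one for trees \cite{Ge,Ro,Za}:
Gibbs measures are described by boundary laws, which satisfy an exact
recursion.

For models with finitely many spin values, three questions should be
kept apart.
\begin{enumerate}
\item Is there more than one \emph{boundary law of a given period}?
This concerns a finite system of polynomial equations, and Tarski's
algorithm \cite{Ta} answers it.
\item Is there more than one \emph{Gibbs measure}? This concerns all
solutions of the recursion.
\item In a family of models, what can the \emph{set of parameters with
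several Gibbs measures} look like?
\end{enumerate}

For two spin values the second question reduces to the first, with
period two. In the antiferromagnetic case its answer governs the
complexity of approximate counting \cite{SS,We}. For more spin values it
has been studied one model at a time. Jonasson \cite{Jo} settled proper
colorings, and Wu, Xu and Yang \cite{WXY} recently settled the
antiferromagnetic Potts model. In both cases the answer is an explicit
inequality. Brightwell and Winkler \cite{BW} showed that, under hard
constraints, frozen configurations can give non-uniqueness that period
two does not detect; see also \cite{GSV}.

On $\mathbb Z^2$, various properties of classical and quantum ground
states are undecidable \cite{BCW,CPW,GWPN}. These results draw a
computation in the plane, as in Berger's theorem on tilings \cite{Be}.
That method does not apply to a tree, where the tiling problem is
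decidable \cite{Ra}. We know of no earlier undecidability result for
Gibbs measures on trees.

We show that, for every order $k\geq3$, \emph{no algorithm answers the
second question}, even for symmetric and strictly positive
nearest-neighbor weights. We also answer the third question for rational
polynomial families that have a stable translation-invariant boundary
law: \emph{the sets that occur are exactly the effectively closed sets}
(Theorem~\ref{main}). In our examples the answer to the first question
is negative for every period. Theorem~\ref{annealed} transfers the
undecidability to the annealed model of \cite{AHRV}.

The computation is stored in the real values of a boundary law. The
model is tuned so that its nontrivial phase is exactly marginal, and any
error in the computation, however small, destroys that phase. Several
ingredients are borrowed: frozen configurations \cite{BW}, counter
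machines \cite{Mi}, the coding of machine configurations by real numbers
\cite{Mo}, and potential functions for tree recursions, as in
\cite{WXY}. Undecidability at the margin of stability also occurs for
products of matrices \cite{BT}. The main difficulty here is to obtain an
exact computation, directed along the tree, from an interaction with no
direction and no forbidden configuration.

Section~2 contains the definitions, and Section~3 discusses the
recursion. Section~4 constructs the models and analyzes their boundary
laws. Section~5 treats annealed Gibbs measures.

\section{Preliminaries}

\subsection{Definitions}

{\bf Cayley tree.}
In the Cayley tree $\Gamma^k$ each vertex has $k+1$ neighbors. Deleting
a root $x^0$ leaves $k+1$ copies of the half-tree $\T$, in which every
vertex $x$ has a set $S(x)$ of $k$ direct successors.

{\bf Finite models.}
A \emph{model} $(\Phi,\pi,Q)$ consists of a finite set $\Phi$ of spin
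values, a function $\pi:\Phi\to(0,\infty)$, and a symmetric matrix $Q$
indexed by $\Phi$ with strictly positive entries. A \emph{Gibbs measure}
is a law of a spin configuration $(s_x)$ on $\Gamma^k$ whose conditional
distribution on each finite set, given the remaining spins, is
proportional to
\[
 \prod_x\pi(s_x)\prod_{\langle x,x'\rangle}Q(s_x,s_{x'}).
\]
The products run over the vertices of the set and the edges that meet
it. The model has a \emph{phase transition} if it has more than one
Gibbs measure. A \emph{rational polynomial family} is a family of models
$(\Phi,\pi,Q_y)$, $y\in[0,1]$, in which $\pi$ is rational and the
entries of $Q_y$ belong to $\mathbb Q[y]$.

{\bf The annealed model.}
In \cite{AHRV}, a vertex carries an interaction parameter
$\sigma(x)\in[0,1]$ and a spin $\varphi(x)\in\{-1,+1\}$, with Lebesgue
and counting reference measures. For a bounded symmetric coupling
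function $\xi$, the Hamiltonian is
\begin{equation}\label{ham}
 H(\sigma,\varphi)=-\sum_{\langle x,x'\rangle}
 \xi(\sigma(x),\sigma(x'))\,\varphi(x)\varphi(x').
\end{equation}
Its Gibbs measures at inverse temperature $\beta$ are called
\emph{annealed Gibbs measures}. We call $\xi$ a \emph{step coupling} if
$[0,1]$ is divided into finitely many intervals with rational endpoints
and $\xi$ is an integer constant on each product of two of them.

\subsection{Effectively closed sets and polynomial equations}

A set $\cS\subseteq[0,1]$ is \emph{effectively closed} if
$\cS=[0,1]\setminus\bigcup_jI_j$ for a computable sequence of open
intervals $I_j$ with rational endpoints.

\begin{lemma}\label{machine}
Let $\cS$ be effectively closed. There are an integer $n$ and a
polynomial $P\geq0$ on $\R^n\times\R^n$, with rational coefficients,
having the following properties. For $y\in[0,1]$ put
$P_y(v,v')=P(v,v')+(v'_1-y)^2$, and call a sequence
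$v^0=0,v^1,v^2,\ldots$ a $y$-\emph{orbit} if $P_y(v^i,v^{i+1})=0$ for
all $i$. If $y\notin\cS$, there is no $y$-orbit. If $y\in\cS$, there is
one in $[0,1]^n$. The terms of a $y$-orbit are pairwise distinct.
\end{lemma}

\begin{proof}
Consider an algorithm that reads bits one at a time. After $j$ bits it
halts if the closed dyadic interval they determine lies in one of
$I_1,\ldots,I_j$. On a binary expansion of $y$ it runs forever exactly
when $y\in\cS$. Implement it by a counter machine \cite{Mi} with an
instruction for reading a bit. Code the configuration at time $i$ by
\[
 v=(y,\ t,\ 2^{-i},\ q,\ 2^{-N_1},\ldots,2^{-N_l},\ \omega).
\]
Here $t$ is the unread part of $y$, the rational number $q\in(0,1]$
names the state, the $N_j$ are the counters, and $\omega$ is a slack
variable.

Each move is a finite system of polynomial equations in $(v,v')$. It
specifies $q$ and $q'$, halves the third coordinate, and preserves the
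coordinates it does not concern, other than $\omega$. For a counter
coordinate $a$, an increment is $a'=a/2$, a successful test for zero is
$a=a'=1$, and a decrement is $a'=2a$, $a+\omega'^2=1/2$. Reading the bit
$b$ is $t'=2t-b$, $t'(1-t')=\omega'^2$. An initial move leads from $v=0$
to the starting configuration with $t'=v'_1$. No move leaves the halting
state.

Let $P$ be the product, over all moves, of the sum of the squares of
their equations. Up to slack variables, the $y$-orbits are the infinite
computations on binary expansions of $y$. The third coordinate
distinguishes their terms.
\end{proof}

\section{A recursive equation}

For positive functions $m_1,\ldots,m_k$ on $\Phi$, let
\[
 F(m_1,\ldots,m_k)\ \propto\ Q(\pi m_1\cdots m_k)
\]
be normalized to have sum one. Products of functions are pointwise, and
$\propto$ means equality up to a positive factor. A \emph{boundary law}
is a family $(m_x)_{x\in\T}$ of positive functions, called
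\emph{messages}, such that
\begin{equation}\label{rec}
 m_x=F\bigl((m_{x'})_{x'\in S(x)}\bigr).
\end{equation}
Translation-invariant, periodic and weakly periodic boundary laws in the
sense of \cite{Ro} all take finitely many values. A \emph{fixed point}
$m=F(m,\ldots,m)$ exists by Brouwer's theorem. It is \emph{stable} if
the derivative of $F$ in one argument has spectral radius less than
$1/k$ there.

Let $K_0$ be the convex hull of the normalized columns of $Q$, and put
$K_{j+1}=F(K_j,\ldots,K_j)$. These compact sets decrease to a set
$K_\infty$. Call a nonempty compact set $\Lambda\subseteq K_0$
\emph{self-sustaining} if $\Lambda\subseteq F(\Lambda,\ldots,\Lambda)$.
By compactness, $K_\infty$ is the largest self-sustaining set. It
consists of the values of all boundary laws. The next statement is
standard.

\begin{pro}\label{basic}
For $m_0,\ldots,m_k\in K_\infty$ there is a Gibbs measure whose marginal
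at $x^0$ is proportional to $\pi m_0\cdots m_k$. The marginal at $x^0$
of any Gibbs measure is a mixture of these distributions. There is a
phase transition if and only if $K_\infty$ has more than one point, and
then two Gibbs measures differ at $x^0$.
\end{pro}

\begin{proof}
Place a boundary law on each half-tree. Give a configuration on a ball
about $x^0$ its weight inside the ball, multiplied by $m_{x'}(s_x)$ for
each edge $\langle x,x'\rangle$ leaving the ball. By \eqref{rec} these
distributions are compatible, and they define the required Gibbs
measure. Changing only $m_0$ changes its marginal at $x^0$.

Conversely, condition any Gibbs measure on distant spins. For every $j$,
its marginal on the ball is a mixture of distributions of the above
form with all $m_{x'}\in K_j$. Let $j\to\infty$.
\end{proof}

\begin{pro}\label{converse}
If every model of a rational polynomial family has a stable fixed point,
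then the set of $y$ with a phase transition is effectively closed.
\end{pro}

\begin{proof}
A \emph{certificate} consists of an integer $j$, a Euclidean norm with
rational Gram matrix, and a closed ball $O$ of that norm in the open
simplex, with rational center and radius. It is valid at $y$ if $K_j$
lies in the interior of $O$ and the derivative of $F$ in each argument
has norm less than $1/k$ on $O^k$. In that case
$\operatorname{diam}K_\infty\leq q\operatorname{diam}K_\infty$ for some
$q<1$, so the Gibbs measure is unique. Conversely, under uniqueness the
sets $K_j$ shrink to the stable fixed point, so a valid certificate
exists.

The set of $y$ at which a given certificate is valid is open in $[0,1]$.
Tarski's algorithm computes it as a finite union of intervals with
algebraic endpoints. Enumerating all certificates proves the claim.
\end{proof}

\section{Hamiltonians that simulate a computation}

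Fix $k\geq3$ and an effectively closed set $\cS$, and take $n$ and $P_y$
from Lemma~\ref{machine}. We first express $y$-orbits as labelings of
$\T$ by discrete types and real tapes. We then build a degenerate
recursion in which correctly arranged types are marginally stable.
Finally we approximate it by a symmetric positive model that carries the
tapes exactly and penalizes their errors.

\subsection{A program on the tree}

Put $\theta=1/(4k)$ and $M=\theta^{-4}+1$, and let
$0<\lambda\leq1/(2M)$. The operation $a\oplus b=(a+b)/(1+ab)$ makes
$(-1,1)$ an abelian group, and $|a\oplus b|\leq|a|+|b|$. We apply it
coordinatewise. A \emph{tape} is a vector
$z=(z^0,z^1)\in(-1,1)^{2n}$, divided into two blocks of length $n$.

A \emph{program} has finitely many \emph{types} and \emph{rules}. A rule
$\rho$ has one type as its \emph{head}, $k$ types as its
\emph{children}, and a \emph{label} $e_\rho\in\mathbb Z^{2n}$. A type
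$c$ is either \emph{free} or \emph{checked}. A checked type carries a
polynomial $H_c\geq0$. A \emph{run} assigns a type $c_x$ and a tape
$z_x$ to each $x\in\T$ so that the successors of $x$ carry the children
of a rule $\rho$ with head $c_x$, and
\begin{equation}\label{run}
 z_x=\theta\Bigl(\lambda e_\rho\oplus\bigoplus_{x'\in S(x)}z_{x'}\Bigr),
 \qquad H_{c_x}(z_x)=0\ \text{ if $c_x$ is checked}.
\end{equation}
For $j=0,1$, let $E_j$ be the set of integer vectors supported in block
$j$ with entries in $[-M,M]$. We use the following program, with one
rule for each permitted label.
\[
\begin{array}{c|c|c|c}
\text{head}&\text{check}&\text{children}&\text{label}\\ \hline
\mathsf N&\|z\|_2^2&\mathsf W'_1,\mathsf Z,\ldots,\mathsf Z&0\\
\mathsf G_j&\|z^{1-j}\|_2^2&\mathsf G'_j,\mathsf Z,\ldots,\mathsf Z&0\\
\mathsf W_j&P_y(\theta^2z^{1-j}/\lambda,\ z^j/\lambda)
 &\mathsf W'_j,\mathsf Z,\ldots,\mathsf Z&0\\
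\mathsf Z&\text{free}&\mathsf N,\ldots,\mathsf N&0\\
\mathsf G'_j&\text{free}&\mathsf G_j,\mathsf N,\ldots,\mathsf N&e\in E_j\\
\mathsf W'_j&\text{free}
 &\mathsf W_{1-j},\mathsf G_{1-j},\mathsf N,\ldots,\mathsf N&e\in E_{1-j}
\end{array}
\]
The types $\mathsf W_j$ compute, and the types $\mathsf G_j$ dispose of
data that are no longer needed.

\begin{lemma}\label{runs}
A run exists if and only if $y\in\cS$. Every run contains infinitely
many different tapes.
\end{lemma}

\begin{proof}
In a run, vertices of types $\mathsf N$ and $\mathsf Z$ have tape zero,
and the type $\mathsf N$ occurs. Consider a vertex of type $\mathsf W_j$
with $z^j=\lambda v$, or of type $\mathsf N$ with $j=1$ and $v=0$. Its
successor $\mathsf W'_j$ has tape $z/\theta$. At the next step, only the
successor $\mathsf W_{1-j}$ contributes to block $j$, so its block $j$
is $\lambda v/\theta^2$. If its other block is $\lambda v'$, its check
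says that $P_y(v,v')=0$. Starting at $\mathsf N$ we obtain a $y$-orbit.
This proves necessity and the last assertion.

Now let $(v^i)$ be a $y$-orbit in $[0,1]^n$. We build a run downward
from a vertex of type $\mathsf N$. We maintain
$\|z^j\|_\infty\leq\lambda$ at vertices of type $\mathsf G_j$, and
$z^j=\lambda v^i$, $z^{1-j}=\lambda v^{i-1}/\theta^2$ for some $i$ at
vertices of type $\mathsf W_j$. Treat $\mathsf N$ as the case $j=1$,
$i=0$ with tape zero. Below such a vertex, give the next vertex of type
$\mathsf W_{1-j}$ the index $i+1$.

It remains to choose, at each vertex of type $\mathsf W'_j$ or
$\mathsf G'_j$, the label and the unconstrained block of its
$\mathsf G$-successor. In each coordinate of that block, \eqref{run}
reads $\lambda e\oplus a=b$, where $b$ is known and $|b|\leq\lambda M$.
Let $e$ be an integer nearest to $b/\lambda$. Then $|e|\leq M$ and
$|a|\leq(\lambda/2)/(1-\lambda^2M^2)\leq\lambda$, as required.
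\end{proof}

{\bf Refinement of the types.}
Replace each free type by $2k$ copies, indexed by a \emph{slot} in
$\{1,\ldots,k\}$ and a \emph{parity} in $\{0,1\}$. For each copy and
each of its rules, create $k$ new checked types as the children of that
rule. They receive the slots $1,\ldots,k$ and the parity of the head.
The rule of a new checked type uses copies of its children with slots
$1,\ldots,k$ and the opposite parity.

Joining heads to children gives a finite simple graph. Pass to a finite
cover of girth greater than $6$, which exists because free groups are
residually finite. Lift the rules, labels, checks, slots and parities.
Runs project and lift, so Lemma~\ref{runs} remains true.

From now on, $C$ is the resulting set of types, $A$ is its adjacency
matrix, and $\partial\rho$ is the set of the $k$ distinct children of
$\rho$. None of these depends on $\lambda$ or $y$. Divide $C$ into
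\emph{classes}: the free types of one parity form a class, and so do the
children of each rule with a free head. Then:
\begin{itemize}
\item[(G1)] Different rules with the same head have no common child. Two
children of a rule have its head as their only common neighbor. Hence
two different rules share at most one child.
\item[(G2)] Types $b_1,\ldots,b_k$ with a common neighbor are the
children of a rule if and only if they lie in one class and have
different slots.
\item[(G3)] A checked type is a child of exactly one rule. It is the
head of exactly one rule, whose label is zero.
\end{itemize}
For (G2), note that the parent and the children of a checked type have
opposite parities, and that every class of checked types is a set
$\partial\rho$.

For $\chi\in\R^C$ put
\[
 a_b=1+\chi(b),\qquad \Pi_\rho=\prod_{b\in\partial\rho}a_b,\qquad
 \Pi'_\rho=\sum_{b\in\partial\rho}\Pi_\rho/a_b.
\]

\begin{lemma}\label{indep}
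The polynomials $\Pi_\rho$, $\Pi'_\rho$, $a_b\Pi_\rho$, $a_b\Pi'_\rho$,
where $\rho$ ranges over the rules and $b$ over $C$, are linearly
independent.
\end{lemma}

\begin{proof}
They are homogeneous in the variables $a_b$. In degrees $k-1$ and $k+1$,
no two of them share a monomial, by (G1) and $k\geq3$. The monomials
$\Pi_\rho$ are distinct. It therefore suffices to find in each
$a_b\Pi'_\rho$ a monomial $a_b\Pi_\rho/a_{b'}$, $b'\in\partial\rho$,
that occurs in no other member of the family.

If $b\in\partial\rho$, take any $b'\ne b$. If $b\notin\partial\rho$,
then at most one element of $\partial\rho$ is a child of a common rule
with $b$, since two such elements would give a cycle of length at most
$6$. Let $b'$ be this element if it exists, and arbitrary otherwise. In
both cases the variables of the monomial do not include $k-1$ children
of any other rule. Among the polynomials belonging to $\rho$, the
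monomial occurs only in $a_b\Pi'_\rho$.
\end{proof}

\subsection{A limiting recursion}

For polynomials in a variable $r$, the sign $\equiv$ denotes equality
modulo $r^2$.

\begin{lemma}\label{measure}
There are positive numbers $p_1,\ldots,p_k$ of sum one and a measure
$\nu$ with positive rational weights on a finite set
$\Xi\subset(0,\infty)^C$ of rational points, with the following
properties.
\begin{itemize}
\item[(a)] No nonzero polynomial of degree at most $k+1$ vanishes on
$\Xi$.
\item[(b)] For every rule $\rho$ and every $b'\in\partial\rho$,
\[
 \int\prod_{b\in\partial\rho}(a_b+r)\,d\nu
 =g(r):=\prod_{i=1}^k(1+p_ir),\qquad
 \int\Pi_\rho/a_{b'}\,d\nu=\frac1k.
\]
\item[(c)] The vector
$\bar\chi_c(r)=\int\chi\,(\Pi_\rho+r\Pi'_\rho)\,d\nu$ depends on $\rho$
only through its head $c$.
\item[(d)] If $b_1,\ldots,b_k$, not necessarily distinct, have a common
neighbor and are not the children of a rule, then
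$\int\prod_i(\chi(b_i)+t)\,d\nu\geq|C|(1+t)$ for all $t\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix distinct positive rationals $q_2,\ldots,q_k$ of sum one. For a small
rational $p>0$, put $p_1=p$ and $p_i=(1-p)q_i$. The numbers $1/p_i$ are
distinct, so the elementary symmetric functions
$\mathrm e_1,\ldots,\mathrm e_k$ are coordinates near
$(1/p_1,\ldots,1/p_k)$. Let $U$ be a random vector near this point whose
coordinates $\mathrm e_j(U)$ are independent and uniform on short
rational intervals centered at their values at the point.

Independently for each class, take a copy of $U$ and a uniform
permutation $\varpi$, and set $a_b=U_{\varpi(\mathrm{slot}\,b)}$. For
each free type $b$, add to $a_b$ an independent uniform variable on a
short rational interval centered at zero. Let $\nu_0$ be the law of
$\chi=(a_b-1)_b$, multiplied by $\prod_ip_i$. It has a density. Its
moments are rational, because averaging over $\varpi$ gives symmetric
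polynomials in $U$.

We check (b)--(d) for $\nu_0$. The first identity in (b) follows from
the centering. The second follows from exchangeability and $g'(0)=1$.

In (c) only free heads matter, and then $\partial\rho$ is a whole class,
$\Pi_\rho=\mathrm e_k(U)$ and $\Pi'_\rho=\mathrm e_{k-1}(U)$. For
$b\notin\partial\rho$, the variable $\chi(b)$ is independent of these.
For $b\in\partial\rho$, exchangeability lets us replace it by
$\mathrm e_1(U)/k-1$, which is independent of them because $k\geq3$.
Thus the integral is $(1+r)\E\chi$.

In (d), by (G2), two of the $b_i$ lie in different classes or have the
same class and slot. With probability at least $k^{-2}$ both receive the
entry $U_1$, and then both values of $\chi$ exceed $1/(2p)$. All values
of $\chi$ exceed a constant $c_0>0$ independent of $p$, and the total
mass of $\nu_0$ is of order $p$. So the integral is at least
$\mathrm{const}\cdot p^{-1}(c_0+t)^{k-2}$, which proves (d) for small
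$p$.

It remains to discretize $\nu_0$ without changing its moments of degree
at most $k+1$. The vector of these moments lies in the interior of the
convex cone generated by the moment vectors of points of
$(0,\infty)^C$. Otherwise some nonzero polynomial, nonnegative on this
set, would have integral zero. The cone generated by rational points has
the same closure, hence the same interior. Subtract a small positive
rational mass at each point of a finite rational set satisfying (a). The
remaining vector is rational and still lies in that cone. It is
therefore a finite combination of moment vectors of rational points with
positive rational coefficients.
\end{proof}

Let $X=\R^C\times\R$, with elements $w=(x,u)$, and write
$|x|=\sum_b|x(b)|$. Put $w_c=(\one_c,1)$, $\delta=(0,1)$ and
$\langle w,\chi\rangle=\chi\cdot x+u$. Define the multilinear map
\[
 F_0(w^1,\ldots,w^k)=\Bigl(\prod_iAx^i,\
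 \int\prod_i\langle w^i,\chi\rangle\,d\nu\Bigr).
\]

\begin{lemma}\label{limit}
Let $\Lambda$ be a nonempty compact set of nonnegative vectors with
$|x|+u=1$, each proportional to the value of $F_0$ at $k$ elements of
$\Lambda$. Then $u\geq|x|$ on $\Lambda$, and either $\Lambda=\{\delta\}$
or $\Lambda$ contains some $w_c/2$. If $w^1,\ldots,w^k\in\Lambda$ and
$F_0(w^1,\ldots,w^k)\propto w_c$, then the $w^i$ are the vectors
$w_b/2$, $b\in\partial\rho$, for a rule $\rho$ with head $c$.
\end{lemma}

\begin{proof}
Assume $\Lambda\ne\{\delta\}$, and let $t$ be the minimum of $u/|x|$ on
$\Lambda$. Every element is a nonnegative combination of $\delta$ and
the vectors $(\one_b,t)$. Expand $F_0$ accordingly. A term containing
$\delta$, or types without a common neighbor, has $x=0$ and $u>0$. A
term given by the children of a rule has $u/|x|=g(t-1)$. Every other
term has $u/|x|\geq1+t$, by Lemma~\ref{measure}(d). Hence $t\geq g(t-1)$.
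But $g(r)>1+r$ for all $r\geq-1$, $r\ne0$. So $t=1$.

If a value of $F_0$ on $\Lambda^k$ has $u=|x|$, then every term of its
expansion is given by a rule. By (G1), the children of two rules cannot
differ in just one position, so there is only one term. The value is
then proportional to $w_c$, where $c$ is the head of that rule. This
proves the last assertion. Applied to a minimizer, it also gives
$w_c/2\in\Lambda$.
\end{proof}

\subsection{The model and its explicit solutions}

Let $\varepsilon>0$ be small and rational. Estimates $O(\cdot)$ refer to
$\varepsilon\to0$. They are uniform in $y$ and apply coefficientwise to
polynomials in $r$. Put $B=A+\varepsilon^2(I+\one\one^{\mathsf T})$. The
entries of $B$ are positive. Diagonalizing $A$ relative to the positive
definite matrix $I+\one\one^{\mathsf T}$ gives
$B^{-1}=O(\varepsilon^{-2})$. Hence
\[
 Q^\circ(b,b')=B(b,b'),\qquad Q^\circ(b,\chi)=\chi(b),\qquad
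 Q^\circ(\chi,\chi')=\varepsilon^{-3}+\chi\cdot B^{-1}\chi'
\]
defines a symmetric matrix on $C\sqcup\Xi$ with positive entries.

A vector $w\in X$ defines a function on $C\sqcup\Xi$, with values
$\langle w,b\rangle=(Bx)(b)$ and $\langle w,\chi\rangle$. The columns
$b$ and $\chi$ of $Q^\circ$ are the functions defined by $(\one_b,0)$
and $(B^{-1}\chi,\varepsilon^{-3})$. So, with weights $1$ on $C$ and
$\varepsilon^3\mu$ on $\Xi$, the unnormalized recursion is
\[
 F_\mu(w^1,\ldots,w^k)=\Bigl(\prod_iBx^i,\,0\Bigr)+G_\mu(w^1,\ldots,w^k),
\]
where
\[
 G_\mu(w^1,\ldots,w^k)=\int(\varepsilon^3B^{-1}\chi,\,1)
 \prod_i\langle w^i,\chi\rangle\,d\mu .
\]
We use these formulas for signed measures $\mu$ too. Set
\[
 w_c(r)=\bigl(\one_c+\varepsilon^3B^{-1}\bar\chi_c(r),\ 1+r\bigr)
 =w_c+r\delta+O(\varepsilon).
\]
Write $\rho(r)$ for the tuple $(w_b(r))_{b\in\partial\rho}$, and put
$\Pi^\varepsilon_\rho(r)=\prod_{b\in\partial\rho}\langle w_b(r),\chi\rangle$.

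\begin{lemma}\label{exact}
For small $\varepsilon$ there are rational signed measures on $\Xi$ with
the following properties.
\begin{itemize}
\item[(a)] A measure $\nu_\varepsilon=\nu+O(\varepsilon)$ satisfies
$F_{\nu_\varepsilon}(\rho(r))\equiv Z_\rho(r)w_c(r)$ for every rule
$\rho$ with head $c$, where $Z_\rho(r)=1+O(\varepsilon^2)$ is a
polynomial.
\item[(b)] For each rule $\rho$, a measure
$\omega_\rho=O(\varepsilon^{-3})$ satisfies
$G_{\omega_\rho}(\rho(r))\equiv Z_\rho(r)w_c(r)$, and
$G_{\omega_\rho}(\rho'(r))\equiv0$ for $\rho'\ne\rho$.
\item[(c)] For each checked type $c$, measures $h_c,f_c=O(1)$ satisfy
\[
 \int\Pi^\varepsilon_\rho(r)\,dh_c\equiv\one\{\rho\text{ has head }c\},
 \qquad\int\Pi^\varepsilon_\rho(r)\,df_c\equiv0
\]
for all $\rho$. Also $\int\Pi_\rho/a_c\,df_c=1$ for the rule with
$c\in\partial\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
$\Pi^\varepsilon_\rho(r)\equiv\Pi_\rho+r\Pi'_\rho+O(\varepsilon)$ on
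$\Xi$. Linear independence persists under small perturbations. By
Lemmas~\ref{indep} and \ref{measure}(a), we can therefore prescribe
\begin{equation}\label{control}
 \int(\chi,1)\,\Pi^\varepsilon_\rho(r)\,d\mu \pmod{r^2}
\end{equation}
arbitrarily, for all rules at once. The solution $\mu$ of least
Euclidean norm is bounded by a constant times the data, uniformly in
$\varepsilon$. It is rational if the data are.

On $C$, the function defined by $w_b(r)$ is $A\one_b+O(\varepsilon^2)$.
By (G1), a type other than the head $c$ is adjacent to at most one child
of $\rho$. So the product of these functions over $\partial\rho$ is
$Z_\rho(r)\one_c+d_\rho(r)$, where $Z_\rho=1+O(\varepsilon^2)$ and
$d_\rho=O(\varepsilon^{2(k-1)})=O(\varepsilon^4)$. Thus (a) holds if
\eqref{control} equals
\[
 Z_\rho(r)\bigl(\bar\chi_c(r),1+r\bigr)
 -\bigl(\varepsilon^{-3}Bd_\rho(r),0\bigr).
\]
By Lemma~\ref{measure}(b),(c), the measure $\nu$ achieves this up to
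$O(\varepsilon)$. A correction of size $O(\varepsilon)$ gives (a).

For (b), write $Z_\rho(r)w_c(r)=(x,u)$. Prescribe
$(\varepsilon^{-3}Bx,u)$ at $\rho$ and zero at the other rules. The
measure $h_c$ is obtained in the same way. For $f_c$, use that the
single monomial $\Pi_\rho/a_c$ is linearly independent of all the
polynomials $\Pi_{\rho'},\Pi'_{\rho'}$.
\end{proof}

{\bf The tapes.}
Set $\lambda=\varepsilon^4$. Let $D$ bound the degrees of the checks,
let $\Theta=\{-1,1\}^{2n\times D}$, and let $\E$ now denote the uniform
average over $\tau\in\Theta$. Put
\[
 \psi_z(\tau)=\prod_{l,j}(1+z_l\tau_{lj}),\qquad
 R(\tau,\tau')=\prod_{l,j}(1+\theta\tau_{lj}\tau'_{lj}).
\]
As an operator with respect to $\E$, the kernel $R$ multiplies a product
of $d$ distinct variables $\tau_{lj}$ by $\theta^d$. Hence
$R\psi_z=\psi_{\theta z}$. Also $\psi_z\psi_{z'}\propto\psi_{z\oplus z'}$.

Every monomial in $z$ of degree at most $D$ is the average of $\psi_z$
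against a product of variables $\tau_{lj}$. So for each checked $c$
there are a function $\eta_c$ on $\Theta$ and a rational $\kappa>0$,
with $\kappa$ independent of $y$, such that
\[
 |\eta_c|\leq1,\qquad \E[\eta_c\psi_{z/\theta}]=\kappa H_c(z).
\]
The values of $\eta_c$ are polynomials in $y$ of degree at most two with
rational coefficients.

{\bf The model.}
For $\tau\in\Theta$ define the positive measure
\[
 \mu_\tau=\nu_\varepsilon
 +\sum_\rho\bigl(\psi_{\lambda e_\rho}(\tau)-1\bigr)\omega_\rho
 =\nu+O(\varepsilon).
\]
Let $\Phi=(C\sqcup\Xi)\times\Theta$, with weights
$\pi(b,\tau)=1/|\Theta|$ and
$\pi(\chi,\tau)=\varepsilon^3\mu_\tau(\chi)/|\Theta|$. Define functions
on $\Phi$ that vanish on $C\times\Theta$ by
\[
 \hat f_c(\chi,\tau)=\frac{f_c(\chi)}{\mu_\tau(\chi)},\qquad
 \hat h_c(\chi,\tau)=\frac{h_c(\chi)\eta_c(\tau)}{\mu_\tau(\chi)}.
\]
They are $O(1)$. The interaction matrix is
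\begin{equation}\label{model}
 Q_y=Q^\circ\otimes R+\sum_{c\text{ checked}}
 \bigl(\hat f_c\hat h_c^{\mathsf T}+\hat h_c\hat f_c^{\mathsf T}\bigr).
\end{equation}
It is symmetric. Its entries are positive for small $\varepsilon$, since
the sum only changes entries of order $\varepsilon^{-3}$. Thus
\eqref{model} is a rational polynomial family of degree at most two.

{\bf States.}
A \emph{state} $Y=(W,\alpha,\alpha')$ consists of a function
$W=(x,u):\Theta\to X$ and two real vectors indexed by the checked types.
It defines the function
\[
 m_Y(s,\tau)=\langle W(\tau),s\rangle
 +\sum_c\bigl(\alpha_c\hat f_c+\alpha'_c\hat h_c\bigr)(s,\tau).
\]
For a function $m$ on $\Phi$, let $\Psi(m)$ be the state with
\begin{align*}
 W&=R\Bigl[\tau\mapsto\bigl(m(\cdot,\tau)|_C,\,0\bigr)
 +\int(\varepsilon^3B^{-1}\chi,1)\,m(\chi,\tau)\,d\mu_\tau\Bigr],\\
 \alpha_c&=\varepsilon^3\,\E\Bigl[\eta_c\int m\,dh_c\Bigr],\qquad
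 \alpha'_c=\varepsilon^3\,\E\int m\,df_c .
\end{align*}
Then $m_{\Psi(m)}=Q_y(\pi m)$. So, on states, \eqref{rec} is given up to
normalization by the multilinear map
$\cF(Y_1,\ldots,Y_k)=\Psi(m_{Y_1}\cdots m_{Y_k})$. The space of states
does not depend on $\varepsilon$ or $y$. Put
$I_c(r,z)=(w_c(r)\psi_z,0,0)$.

\begin{lemma}\label{identity}
Let $\rho$ have head $c$, let $z_b$, $b\in\partial\rho$, be tapes, and
put $z=\theta(\lambda e_\rho\oplus\bigoplus_bz_b)$ and
$N=\E[\psi_{\lambda e_\rho}\prod_b\psi_{z_b}]>0$. Then
\[
 \cF\bigl((I_b(r,z_b))_{b\in\partial\rho}\bigr)
 \equiv N\,\bigl(Z_\rho(r)w_c(r)\psi_z,\ \alpha,\ 0\bigr).
\]
Here $\alpha=\varepsilon^3\kappa H_c(z)\one_c$ if $c$ is checked, and
$\alpha=0$ if $c$ is free.
\end{lemma}

\begin{proof}
Lemma~\ref{exact}(a),(b) give
$F_{\mu_\tau}(\rho(r))\equiv\psi_{\lambda e_\rho}(\tau)Z_\rho(r)w_c(r)$.
Multiply by $\prod_b\psi_{z_b}(\tau)$ and apply $R$, using
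$\psi_{\lambda e_\rho}\prod_b\psi_{z_b}=N\psi_{z/\theta}$. The values of
$\alpha$ and $\alpha'$ follow from Lemma~\ref{exact}(c), since
$e_\rho=0$ when $c$ is checked.
\end{proof}

The function defined by $I_c(0,z)$ is positive. Taking $r=0$ in
Lemma~\ref{identity}, we see that every run gives a boundary law. We
call its values the \emph{messages of the run}. A message determines its
tape, so by Lemma~\ref{runs} there are infinitely many of them.

\subsection{Analysis of all solutions of the equation (\ref{rec})}

\begin{pro}\label{rigid}
For all sufficiently small $\varepsilon$ and all $y\in[0,1]$, every
self-sustaining set of the model \eqref{model} either consists of one
stable fixed point or contains all the messages of a run.
\end{pro}

\begin{proof}
Suppose that counterexamples $(\varepsilon,y,\Lambda)$ exist along a
sequence with $\varepsilon\to0$. All limits below are taken along this
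sequence. After passing to a subsequence, the functions
$\hat f_c,\hat h_c$ converge, and the limit of $\hat f_c$ does not
depend on $\tau$. Then $\cF$ converges to a multilinear map $\cF_0$
whose values have $\alpha=\alpha'=0$. On inputs with $\alpha=\alpha'=0$
it acts by
\[
 W=R\bigl[\tau\mapsto F_0(W_1(\tau),\ldots,W_k(\tau))\bigr].
\]

Normalize states by $\E[\sum_bx(b)+u]=1$. Let $\tilde\Lambda$ be the set
of normalized states $\Psi(m_1\cdots m_k)$ with $m_i\in\Lambda$ and
$F(m_1,\ldots,m_k)\in\Lambda$. It is compact, and the functions it
defines are, up to normalization, the elements of $\Lambda$. Each of its
elements is proportional to the value of $\cF$ at $k$ of its elements,
which we call \emph{successors}.

The limit of $\Psi$ sends each nonzero $m\geq0$ to a state with
$\alpha=\alpha'=0$ and with $W(\tau)\geq0$, $W(\tau)\ne0$ for every
$\tau$. The map $\cF_0$ does not vanish on such states. Hence the sets
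$\tilde\Lambda$ are uniformly bounded, and a subsequence converges in
the Hausdorff metric to a set $\Lambda_0$, each element of which is
proportional to a value of $\cF_0$ on $\Lambda_0^k$.

Let $\mathcal K_t$ be the convex cone generated by the functions
$w\prod_{l,j}(1+z_{lj}\tau_{lj})$, where $w\geq0$ and $|z_{lj}|\leq t$.
The cone $\mathcal K_1$ contains every nonnegative $W$, and $\cF_0$ maps
$\mathcal K_t^k$ into $\mathcal K_{k\theta t}=\mathcal K_{t/4}$ for
$t\leq1$. So the elements of $\Lambda_0$ do not depend on $\tau$, and
Lemma~\ref{limit} applies to $\Lambda_0$.

\medskip
{\bf Case 1: $\Lambda_0=\{\delta\}$.}
Consider the derivative in one argument of the normalized map $\cF_0$ at
$(\delta,\ldots,\delta)$. Its values have $x=0$, $\alpha=\alpha'=0$ and
$\E u=0$. On such vectors it acts as $R$, so its spectral radius is
$\theta<1/k$. In a suitable norm, the derivative of the normalized $\cF$
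in each argument therefore has norm at most $1/(2k)$ on a fixed ball
about $\delta$, for small $\varepsilon$. This ball eventually contains
$\tilde\Lambda$. Then
$\operatorname{diam}\tilde\Lambda\leq\frac12\operatorname{diam}\tilde\Lambda$,
so $\Lambda$ is a single fixed point $m$.

This point is stable. Indeed, the one-argument maps on states and on
messages are the two compositions of the normalized maps $Y\mapsto m_Y$
and $m'\mapsto\Psi(m'm^{k-1})$. Their derivatives thus have the same
nonzero eigenvalues. So $\Lambda$ is not a counterexample.

\medskip
{\bf Case 2: $\Lambda_0$ contains some $w_c/2$.}
We find a run by maximizing a potential.

\emph{Coordinates.}
Every state near $w_c/2$ is, in a unique way, a positive multiple of
$I_c(r,z)+s$ with $r,z,s$ small, where the components of $s$ satisfy
\[
 \E x(c)=0,\qquad\E u=0,\qquad\E[\tau_{l1}x(c)]=0\quad(1\leq l\leq2n).
\]
At $\varepsilon=0$ these same functionals give the multiple, $r$ and $z$
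explicitly. By the inverse function theorem, the coordinates $(r,z,s)$
exist on a fixed closed neighborhood $O_c$ of $w_c/2$ and converge
smoothly as $\varepsilon\to0$. We take the $O_c$ disjoint.

Call the coordinates $\E x(b)$, $b\ne c$, of $s$ \emph{inward}. If $c$
is checked, call $\alpha_c$ inward as well. Let $s^+$ be the sum of the
positive parts of the inward coordinates. Let $s^-$ be the sum of their
negative parts and of the absolute values of all other entries of
$\alpha$ and $\alpha'$. What remains of $s$ is a function
$\zeta:\Theta\to X$ of mean zero.

\emph{The limiting derivative.}
Let $\rho$ have head $c$ and children $b_1,\ldots,b_k$. Let $L_i:X\to X$
be $F_0$ as a function of its $i$th argument, the others being the
vectors $w_{b_j}$. By (G1) and Lemma~\ref{measure}(b),
\begin{equation}\label{lin}
 L_iw_{b_i}=w_c,\qquad L_i\delta=\frac{\delta}{k},\qquad
 L_i(\one_b,0)=A(b,c)w_c+\ell_{ib}\,\delta\quad(b\ne b_i),
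\end{equation}
where $\ell_{ib}=\int\chi(b)\prod_{j\ne i}a_{b_j}\,d\nu-A(b,c)$. We have
$\ell_{ib}>0$. This is clear if $A(b,c)=0$. Otherwise, replacing $b_i$
by $b$ gives a tuple to which Lemma~\ref{measure}(d) applies.

Give $X$ the norm
$\|\sum_bx_bw_b+d\delta\|=\sum_b|x_b|+\epsilon_0|d|$, with a fixed
$\epsilon_0>0$ so small that $\|L_i\|\leq2$ for all rules and all $i$.
The norm of a function $\Theta\to X$ is the sum of the norms of its
Fourier--Walsh coefficients. Let $|\zeta|$ be the distance from $\zeta$
to the span $T_c$ of the functions $w_c\sum_j\tau_{lj}$,
$1\leq l\leq2n$. This is a norm on the admissible $\zeta$, since they
form a complement of $T_c$ among the functions of mean zero. On
functions of mean zero, $RL_i$ has norm at most $2\theta=1/(2k)$, and it
maps $T_{b_i}$ into $T_c$. Put $|s|=s^++s^-+|\zeta|$.

\emph{One step of the recursion.}
Take input states of types $b_i$ with coordinates $(r_i,z_i,s_i)$, and
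let $(r,z,s)$ be the coordinates of their image under $\cF$. Put
\[
 t=\frac1k\sum_ir_i,\qquad
 \Delta=t^2+\sum_i\bigl(|r_i-t|+|s_i|\bigr),\qquad
 \gamma=\sum_{i<j}p_ip_j>0.
\]
We claim that, as $\varepsilon$ and all input coordinates tend to zero,
\begin{equation}\label{step}
\begin{aligned}
 r&\geq t+\gamma t^2+c_1\sum_is_i^+-C_1\sum_is_i^--o(\Delta),\\
 |\zeta|&\leq\frac1{2k}\sum_i|\zeta_i|+C_1\sum_is_i^-+o(\Delta),
 \qquad s^-=o(\Delta),
\end{aligned}
\end{equation}
with fixed constants $c_1,C_1>0$. Note that $\Delta$ involves neither
$\varepsilon$ nor the tapes.

The output coordinates are smooth functions of the input coordinates,
and they converge with all derivatives as $\varepsilon\to0$. First let
$r_i=t$ and $s_i=0$ for all $i$. For $\cF_0$ we then have $r=g(t)-1$ and
$s=0$, whatever the $z_i$. For $\cF$, Lemma~\ref{identity} gives the
value and the first $t$-derivative at $t=0$ exactly, for all $z_i$.
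Taylor's formula and the convergence of second derivatives now give
$r=t+\gamma t^2+o(t^2)$. They also show that all coordinates of $s$ are
$o(t^2)$, except that
$\alpha_c=\varepsilon^3\kappa H_c/Z_\rho(t)+o(t^2)$ for checked $c$.
Here $H_c$ is evaluated at the tape given by that lemma. Since
$H_c\geq0$, we get $s^-=o(t^2)$.

Now restore the variables $r_i-t$ and $s_i$. Up to $o(\Delta)$, the
output changes by the limiting derivative at the origin applied to these
variables. We read this derivative from \eqref{lin}.
\begin{itemize}
\item Each $r_i-t$ affects only $r$, with coefficient $1/k$. These
contributions cancel.
\item Each inward coordinate of $s_i$ affects only $r$, with a positive
coefficient. It is $\ell_{ib}$ for $\E x(b)$, and it is $1$ for
$\alpha_{b_i}$ by (G3) and Lemma~\ref{exact}(c).
\item The other entries of $\alpha,\alpha'$ in $s_i$ change $r$ and
$\zeta$ by at most a constant times $s_i^-$.
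\item The function $\zeta_i$ does not affect $r$. It changes $\zeta$ by
$RL_i\zeta_i$ modulo $T_c$.
\end{itemize}
The output coordinates $\E x(b)$, $\alpha$ and $\alpha'$ have limiting
derivative zero. This proves \eqref{step}.

\emph{The potential.}
Define $\cU=-r+|\zeta|+k(2C_1+1)s^-$ on $\bigcup_cO_c$. Write $\cU_i$
for its values at the inputs. By \eqref{step}, for a fixed $c_2>0$,
\begin{equation}\label{lyap}
 \cU\leq\frac1k\sum_i\cU_i-\gamma t^2-c_2\sum_i|s_i|+o(\Delta).
\end{equation}
Let $\cU^*$ be the maximum of $\cU$ on $\tilde\Lambda\cap\bigcup_cO_c$.
Some points of $\tilde\Lambda$ converge to a point $w_c/2$, so
$\liminf\cU^*\geq0$. On $\Lambda_0\cap O_c$ the limiting potential is
$1-u/x(c)$. By Lemma~\ref{limit}, this is negative except at $w_c/2$.
Hence all maximizers approach the points $w_c/2$ uniformly. By
compactness and the last assertion of that lemma, their successors
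approach uniformly the points $w_b/2$, $b\in\partial\rho$, for a rule
$\rho$ with the corresponding head.

We may therefore apply \eqref{lyap} at every maximizer, with
$\cU_i\leq\cU^*$. It gives
\[
 \frac1k\sum_i(\cU^*-\cU_i)+\gamma t^2+c_2\sum_i|s_i|\leq o(\Delta).
\]
Since $|r_i-r_j|\leq|\cU_i-\cU_j|+\mathrm{const}\cdot(|s_i|+|s_j|)$, the
left side is at least a fixed positive multiple of $\Delta$. For small
$\varepsilon$, both sides must vanish. Thus the successors of every
maximizer are again maximizers, and they have $r_i=0$ and $s_i=0$.

Start from one such successor and repeat. This labels $\T$ by elements of
$\tilde\Lambda$ proportional to states $I_c(0,z)$. By
Lemma~\ref{identity} with $r=0$, the tapes satisfy the recursion in
\eqref{run}, and $\alpha=0$ gives $H_c(z)=0$ at every checked vertex. So
$\Lambda$ contains the messages of a run, a contradiction.
\end{proof}

We can now state the main result.

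\begin{thm}\label{main}
Let $k\geq3$ and $\cS\subseteq[0,1]$. The following are equivalent.
\begin{itemize}
\item[(i)] The set $\cS$ is effectively closed.
\item[(ii)] There is a rational polynomial family $(\Phi,\pi,Q_y)$ on
$\Gamma^k$ that has a stable fixed point for every $y$ and has a phase
transition exactly for $y\in\cS$.
\end{itemize}
The family can be chosen of degree at most two in $y$ and such that, for
every $y$, exactly one boundary law takes finitely many values.
\end{thm}

\begin{proof}
Proposition~\ref{converse} shows that (ii) implies (i). Given (i), take
the family \eqref{model} with a fixed small rational $\varepsilon$. If
$y\in\cS$, a run exists and $K_\infty$ is infinite. If $y\notin\cS$, no
run exists, and $K_\infty$ is a single point by
Proposition~\ref{rigid}. Proposition~\ref{basic} now identifies the
phase-transition set.

The values of a finite-valued boundary law, together with any fixed
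point, form a finite self-sustaining set. Such a set cannot contain the
messages of a run. By Proposition~\ref{rigid} it is a single stable
fixed point.
\end{proof}

\begin{cor}\label{undec}
Let $k\geq3$.
\begin{itemize}
\item[(a)] There are a finite set $\Phi$ and rational weights $\pi$ such
that no algorithm decides, given a symmetric matrix $Q$ with positive
rational entries, whether $(\Phi,\pi,Q)$ has a phase transition on
$\Gamma^k$. The set of real matrices $Q$ for which it does is not
semialgebraic.
\item[(b)] There are a rational polynomial family and a noncomputable
number $y_c$ such that the Gibbs measure is unique for $y<y_c$ and is
not unique for $y\geq y_c$.
\item[(c)] There is a rational polynomial family whose phase-transition
set is the middle-thirds Cantor set.
\end{itemize}
\end{cor}

\begin{proof}
Let $\mathcal H\subset\{1,2,\ldots\}$ be the halting set. For (a), take
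$\cS=\{0\}\cup\{1/j:j\notin\mathcal H\}$. The matrix $Q_{1/j}$ is
computable from $j$, and it gives uniqueness exactly when
$j\in\mathcal H$. Also, $\cS$ is not a finite union of points and
intervals. For (b), take $\cS=[y_c,1]$ with
$y_c=\sum_{j\in\mathcal H}4^{-j}$. These two sets and the Cantor set are
effectively closed.
\end{proof}

\section{Annealed Gibbs measures with step couplings}

We return to the Hamiltonian \eqref{ham}. For a step coupling, the
position of $\sigma(x)$ within its interval is uniform and independent
of everything else. Annealed Gibbs measures thus correspond to the Gibbs
measures of a finite model, and Proposition~\ref{basic} applies. Every
nonnegative step coupling $\xi$ is an empirical loss in the sense of
\cite{AHRV}: take one observation with target zero, the absolute loss,
and the predictor $\xi(t,u)$.

\begin{thm}\label{annealed}
Fix $k\geq3$ and $\beta>0$ with $e^\beta$ rational. Neither of the
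following problems is decidable.
\begin{itemize}
\item[(a)] Given a symmetric step coupling, is the annealed Gibbs
measure on $\Gamma^k$ unique?
\item[(b)] Given a symmetric nonnegative step coupling, does
$\sigma(x^0)$ have the same law under all annealed Gibbs measures on
$\Gamma^k$?
\end{itemize}
This remains true for couplings that take at most three values.
\end{thm}

\begin{proof}
We reduce from Corollary~\ref{undec}(a). Rescale a given rational model
so that $\sum\pi=1$ and $Q\geq1$. Choose an integer $L\geq1$ with
$\cosh\beta L\geq\max Q$. Every entry of $Q$ is a rational convex
combination of $1$ and $\cosh\beta L$. So we can compute an integer
$q\geq2$ and maps $J_{ss'}=J_{s's}:\mathbb Z_q\to\{-L,0,L\}$ with
\[
 \frac1q\sum_{a\in\mathbb Z_q}e^{\pm\beta J_{ss'}(a)}=Q(s,s').
\]
Divide $[0,1]$ into intervals indexed by
$(s,g)\in\Phi\times\mathbb Z_q^{N+1}$, of lengths $\pi(s)q^{-N-1}$. For
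$J_0\in\{0,L\}$ define the symmetric step coupling
\[
 \xi\bigl((s,g),(s',g')\bigr)
 =J_0+J_{ss'}\Bigl(g_0+g'_0+\sum_{j=1}^Ng_jg'_j\Bigr).
\]
Let $\mathcal Q$ be the operator with kernel
$e^{\beta\xi\varphi\varphi'}$, taken with respect to the normalized
reference measure. Averaging this kernel over $g$, or over $g'$, gives
the kernel $\bar{\mathcal Q}=Q(s,s')e^{\beta J_0\varphi\varphi'}$. In
particular, $\mathcal Q-\bar{\mathcal Q}$ annihilates functions that do
not depend on $g$.

For $0<l<q$, the kernel $e^{2\pi\mathrm i\,laa'/q}$ on $\mathbb Z_q$,
with the uniform probability, has $L^2$ operator norm
$(\gcd(l,q)/q)^{1/2}\leq2^{-1/2}$. Expanding $e^{\pm\beta J_{ss'}}$ in
characters gives $\|\mathcal Q-\bar{\mathcal Q}\|\leq C_22^{-N/2}$. Here
and below the constants are computable and independent of $N$.

Normalize messages to have mean one. They then lie between
$e^{-4\beta L}$ and $e^{4\beta L}$. Write $\bar m$ for the average of
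$m$ over $g$, and let $d$ be the supremum of $\|m-\bar m\|_2$ over the
values of all boundary laws. If $m=\mathcal Q(m_1\cdots m_k)/Z$, then
\[
 m-\bar m=Z^{-1}(\mathcal Q-\bar{\mathcal Q})
 (m_1\cdots m_k-\bar m_1\cdots\bar m_k).
\]
Hence $d\leq C_32^{-N/2}d$. Choose $N$ with $C_32^{-N/2}<1$, so that
$d=0$. The boundary laws of the annealed model are then exactly those of
the model on $\Phi\times\{-1,1\}$ with kernel $\bar{\mathcal Q}$.

{\bf Case $J_0=0$.} The messages do not depend on $\varphi$, so these
are the boundary laws of $(\Phi,\pi,Q)$. Proposition~\ref{basic} gives
(a).

{\bf Case $J_0=L$.} Now $\xi$ takes values in $\{0,L,2L\}$. The model
with kernel $\bar{\mathcal Q}$ is the product of $(\Phi,\pi,Q)$ and an
Ising model. So the $\Phi$-component of each of its Gibbs measures is a
Gibbs measure for $(\Phi,\pi,Q)$. If the latter is unique, then
Proposition~\ref{basic} shows that the law of $(s,g)$ at the root is the
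same under all annealed Gibbs measures, with $g$ uniform and independent
of $s$. Conversely, every boundary law of $(\Phi,\pi,Q)$ is a boundary
law of the annealed model. A phase transition of $(\Phi,\pi,Q)$
therefore gives two different laws of $\sigma(x^0)$. This proves (b).
\end{proof}

\begin{rk}[Scope of the results]
The construction uses $k\geq3$ in Lemmas~\ref{indep}--\ref{exact}, and
we leave the case $k=2$ open. The parameter $y$ in Theorem~\ref{main} is
a parameter of the interaction and is not the temperature. The models
are finely tuned and have very many spin values. We do not claim that
their phase transitions survive perturbation. For nonnegative losses,
Theorem~\ref{annealed} concerns the law of the interaction parameter. It
does not settle whether uniqueness of the joint measure is decidable in
that class.
\end{rk}

{\bf Interpretation.}
The prediction procedure of \cite{AHRV} solves the translation-invariant
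equations and then selects one of the resulting measures. For step
couplings, solving these equations is a finite algebraic problem.
Theorem~\ref{main} and the proof of Theorem~\ref{annealed}(a) show that
there can be a single solution, stable and unique among all periodic
boundary laws, while other Gibbs measures exist. No general algorithm
can detect when this happens. An effective and exact criterion for
uniqueness on these trees must therefore use special properties of the
interaction.

\end{document}
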